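# The Noise Penalty of Analytic Weights in Unfolded Networks for Massive Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three unfolded networks based on the minimax concave penalty (MCP) have been proposed for joint activity detection and channel estimation (JADCE). Two learn their weight matrices. The third computes its weights analytically and learns three scalars per layer. We ask how much accuracy this simplification costs, and answer exactly for large systems at high signal-to-noise ratio (SNR). With $N$ devices, $s$ of them active, and complex Gaussian signatures of length $L$, analytic weights multiply the best attainable mean squared error by $(N-s)/(N-L)$. We also determine the factor for right-unitarily invariant signatures with bounded condition number, and show that it equals one only for asymptotically tight frames. The lower bound allows arbitrary activations and training on the actual signature matrix: removing any fixed part of the penalty requires order $N^2$ trained bits. The matching upper bounds hold at every load below the Donoho–Tanner limit, with depth logarithmic in the SNR. Using the matched filter in the final layers removes the penalty without adding a trainable parameter.

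## I. Introduction

In grant-free random access, a base station (BS) observes the superimposed signatures of a small, unknown subset of many Internet of Things (IoT) devices. It must identify these devices and estimate their channels with little delay [2]. This JADCE task is a sparse recovery problem. Unfolded networks are attractive for it because they use a small, fixed number of iterations.

The authors in [3] introduced the learned iterative shrinkage-thresholding algorithm (LISTA), and the authors in [4] proved its linear convergence. The authors in [5] showed that, without noise, weights computed in advance attain the same order of convergence as learned weights. Such analytic weights have since been adopted for group sparsity [6]–[8]. The authors in [1] replaced soft thresholding by the MCP proximal operator and proposed three structures: LPOM-GS and LPOMCP-GS with learned weights, and ALPOM-GS with analytic weights. The noisy guarantees in [1], [8] are coherence-based upper bounds. For $L/N$ bounded away from one, they apply to $O(\sqrt L)$ active devices, and they do not tell the structures apart.

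There are reasons to expect a difference. Analytic weights are a rescaled pseudo-inverse, which is known to amplify noise in particular algorithms [9]–[12]. For a known support, a loss of this kind is classical in adaptive beamforming [13]. The authors in [14] also found experimentally that analytic weights cope worse with a coherent dictionary. None of these results limits what a deep network can regain when its scalars are trained on the actual signature matrix.

In this paper, we determine the optimal high-SNR error of all three structures in [1]. Our main result is an information-theoretic lower bound. Analytic weights hide the orientation of the noise covariance from the network, and $o(N^2)$ trained bits cannot restore it. We then show that ALPOM-GS attains this bound, while the learned structures attain the bound for a receiver that is told the active set. Both proofs of attainment use the fact that MCP leaves large entries unbiased. To our knowledge, this is the first proved separation in estimation error between analytic and learned weights.

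## II. System Model and Problem Formulation

### A. System Model

An $M$-antenna BS receives
$$Y=SX+Z,\qquad S\in\mathbb C^{L\times N}.$$
Each device belongs to the active set $T$ independently with probability $\rho$. The rows of $X$ indexed by $T$ have independent $\mathcal{CN}(0,1)$ entries, and the other rows vanish. The noise has independent $\mathcal{CN}(0,\sigma^2)$ entries. We fix $0<\sigma\le1$ and let $N\to\infty$ with $L/N\to\delta$, where $0<\rho<\delta<1$.

The signature matrix is $S=R^{1/2}V_0$, where $V_0$ is uniform among $L\times N$ complex matrices with orthonormal rows. The matrix $R=SS^H$ is deterministic. Its eigenvalues lie in a fixed interval $[a,b]\subset(0,\infty)$, and their empirical law converges to $\mu$. By conditioning on $SS^H$, this covers complex Gaussian signatures and their ill-conditioned variants with prescribed singular values.

We write "w.h.p." for "with probability tending to one as $N\to\infty$". Positive constants $c,C,c_i,C_i$ depend only on $\delta,\rho,a,b$.

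As in [1], a tilde denotes the real-valued counterpart of a complex quantity, so that $\tilde Y=\tilde S\tilde X+\tilde Z$ with $\tilde S\in\mathbb R^{2L\times2N}$. For $\theta,\eta\ge0$ with $2\theta\eta<1$, the MCP operator [15] acts entrywise as
$$P_{\theta,\eta}(v)=\begin{cases}0,&|v|\le\theta,\\[2pt] \dfrac{v-\theta\operatorname{sign}v}{1-2\theta\eta},&\theta<|v|\le 1/(2\eta),\\[6pt] v,&|v|>1/(2\eta).\end{cases}$$
The case $\eta=0$ is soft thresholding. LPOMCP-GS starts from $\tilde X^0=0$ and computes
$$\tilde X^{k+1}=P_{\theta_k,\eta_k}\big(\tilde X^k+B^k(\tilde Y-\tilde S\tilde X^k)\big),\qquad k=0,\dots,K-1,\tag{1}$$
with trainable $B^k,\theta_k,\eta_k$. LPOM-GS also replaces $I-B^k\tilde S$ by a trainable matrix. ALPOM-GS sets $B^k=\gamma_kB^*$, where $B^*$ minimizes $\|B\tilde S\|_F^2$ subject to $(B\tilde S)_{ii}=1$ for all $i$.

### B. Problem Formulation

For an estimate $\hat X$, let
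$$\operatorname{MSE}(\hat X)=\frac1{NM}\,\mathbb E\big[\|\hat X-X\|_F^2\mid S\big].$$
We seek the smallest value of $\operatorname{MSE}/\sigma^2$ that each structure can attain, as first $N\to\infty$ and then $\sigma\to0$. The parameters may be chosen with full knowledge of $S$ and $\sigma$.

The answer involves two constants. Let $m=\int\lambda^{-1}d\mu$, and let $t>0$ be the unique solution of $\delta\int\frac{\lambda}{\lambda+t}\,d\mu=\rho$. Define
$$e_{\rm or}=\frac{1-\rho}{t},\qquad e_{\rm an}=m\,\frac{\rho(1-\rho)}{\delta-\rho}.\tag{2}$$
We also need the Donoho–Tanner threshold for $\ell_1$ recovery, in the form given in [16]:
$$\delta_{\rm DT}(\rho)=\inf_{r>0}\big\{\rho(1+r^2)+(1-\rho)\,\mathbb E(|g|-r)_+^2\big\},\qquad g\sim\mathcal N(0,1).$$

## III. Noise Sensitivity of the Unfolding Structures

### A. What the Analytic Structure Observes

Let $S^\dagger=S^H(SS^H)^{-1}$, and let $\Pi=S^\dagger S$ be the projection onto the row space of $S$. Minimizing row by row gives the known closed form $B^*=D\tilde S^\dagger$, where $D=\operatorname{Diag}(1/\tilde\Pi_{ii})$. Hence
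$$B^*(\tilde Y-\tilde S\tilde X^k)=D(\tilde S^\dagger\tilde Y-\tilde\Pi\tilde X^k).$$

We call a measurable map $f(\Pi,S^\dagger Y)$ a *whitened receiver*. For each choice of its scalars, ALPOM-GS is a whitened receiver. This remains true if its activation is replaced by row-wise shrinkage, or if momentum or support selection is added.

The noise in $S^\dagger Y$ has covariance $\sigma^2S^\dagger S^{\dagger H}$, whose eigenvectors are not determined by $\Pi$. A whitened receiver can learn about them only through its trained parameters.

### B. Lower Bounds

**Theorem 1.**

(a) W.h.p., every estimator satisfies $\operatorname{MSE}\ge\sigma^2(e_{\rm or}-C\sigma^2)$.

(b) Let $M=o(N)$. Let $f_1,\dots,f_{J_N}$ be whitened receivers, where $\limsup N^{-2}\log J_N\le\beta$. Then w.h.p.
$$\min_{j\le J_N}\operatorname{MSE}(f_j)\ge\sigma^2\big(e_{\rm an}-C\sigma^2-C\sqrt\beta\big).$$

Part (a) is the usual oracle bound. In part (b), the minimum is taken after $S$ is drawn, so it covers every training procedure. For example, if the scalars of ALPOM-GS are stored at a fixed precision, the bound holds with $\beta=0$ for every depth $K=o(N^2)$. The next theorem removes the restriction on precision.

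**Theorem 2.** Let $M$ be arbitrary and let $K^2\log N=o(N)$. W.h.p., ALPOM-GS with $K$ layers satisfies
$$\operatorname{MSE}\ge\sigma^2(e_{\rm an}-C\sigma^2)$$
simultaneously for all admissible real parameters $\{\gamma_k,\theta_k,\eta_k\}$.

### C. Matching Upper Bounds

**Theorem 3.** Suppose that $\delta>\delta_{\rm DT}(\rho)$ and $\sigma\le c$. There are a depth $K(\sigma)\le C\log(1/\sigma)$ and parameters $\{\theta_k,\eta_k\}$, depending only on $\sigma,\delta,\rho,a,b$, such that the following hold w.h.p. for every $M$.

(a) ALPOM-GS with $\gamma_k=\delta$ has $\operatorname{MSE}\le\sigma^2(e_{\rm an}+C\sigma^{1/5})$.

(b) LPOMCP-GS with $B^k=\tilde S^T/b$, and therefore LPOM-GS, attains $\operatorname{MSE}\le\sigma^2(e_{\rm or}+C\sigma^{1/5})$.

The network has a soft-thresholding stage followed by an MCP stage. The bound in (b) still holds if the first stage uses $\delta B^*$ and only the second uses $\tilde S^T/b$.

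The two-stage design follows the use of $\ell_1$ initialization for concave penalties [17]. For real Gaussian matrices, the constant $e_{\rm or}$ is known from the study of optimal decoders [18] and nonconvex message passing [19]. Theorem 3 attains both constants with the memoryless layers (1).

**Corollary 1.** Under the assumptions of Theorem 3, let $K\ge K(\sigma)$ and $K^2\log N=o(N)$. W.h.p., the optimal MSE of ALPOM-GS divided by that of either learned structure is $\Gamma+O(\sigma^{1/5})$, where
$$\Gamma=\frac{e_{\rm an}}{e_{\rm or}}=\frac{m\,t\,\rho}{\delta-\rho}\ge1 .$$
Equality holds if and only if $\mu$ is a point mass. For complex Gaussian signatures, $\Gamma=(1-\rho)/(1-\delta)$.

The order $N^2$ in Theorem 1(b) is sharp. Indeed,
$$S^H(Y-SX^k)=S^HS(S^\dagger Y-\Pi X^k).$$
Describing $S^HS$ to accuracy $\varepsilon$ in operator norm takes $O(N^2\log(1/\varepsilon))$ bits. For fixed $\sigma$, the network in Theorem 3(b) has a fixed number of Lipschitz layers. A whitened receiver with these bits therefore reproduces its MSE to any desired accuracy.

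## IV. Numerical Results

We evaluate the asymptotic formulas at the ratios used in [1], namely $\delta=0.5$ and $\rho=0.1$. No networks were simulated. Since $\delta_{\rm DT}(0.1)\approx0.33$, these ratios satisfy the load condition of Theorem 3.

Firstly, for $\mathcal{CN}(0,1/L)$ signatures we obtain $e_{\rm or}=0.125$ and $e_{\rm an}=0.225$. The penalty is $\Gamma=1.8$, or $2.55$ dB. For comparison, the noise sensitivity of the LASSO with real Gaussian matrices is $\delta\,\delta_{\rm DT}/(\delta-\delta_{\rm DT})\approx0.96$ [20]. It lies far above both constants, which is why the question calls for an unbiased activation such as MCP.

Secondly, define the SNR and the normalized MSE as in [1]. For Gaussian signatures, the product of the optimal normalized MSE and the SNR tends to
$$\frac{\rho}{\delta-\rho}\quad\text{(learned weights)},\qquad \frac{\rho(1-\rho)}{(\delta-\rho)(1-\delta)}\quad\text{(analytic weights)}.$$
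The first expression decreases with $\delta$. The second increases once $\delta>(1+\rho)/2$. Thus, for $\rho=0.1$, lengthening the signatures beyond $0.55N$ makes an optimally trained ALPOM-GS worse.

Finally, suppose that half of the singular values of $S$ equal $1$ and half equal $5$. Then $m=0.52$ and $t\approx41.4$, so the penalty is $7.3$ dB.

## V. Conclusions

We determined the exact high-SNR cost of analytic weights in unfolded MCP networks. The cost persists under any activation and any training that supplies $o(N^2)$ bits. It can be removed by using tight-frame signatures, or by switching to the matched filter in the final layers. Our results are asymptotic and rely on unitary invariance, so they do not cover the binary signatures also tested in [1].

## Appendix

### A. Preliminaries

Choose an $L\times N$ matrix $V$, measurably in $\Pi$, with $V^HV=\Pi$. The law of $V_0$ is invariant under left multiplication by unitary matrices. Hence $U=VV_0^H$ is Haar distributed on $\mathrm U(L)$ and independent of $\Pi$. Moreover,
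$$S^\dagger Y=V^H(VX+\Xi),\qquad \Xi=UR^{-1/2}Z.\tag{3}$$
We may realize $\Pi$ as the projection onto the row space of an $L\times N$ matrix $G$ with independent $\mathcal{CN}(0,1/N)$ entries. We use the standard limits of the extreme singular values of Gaussian matrices [21]. In particular, $\|G\|\le3$ w.h.p. We write $S_T$ and $V_T$ for column submatrices.

**Lemma 1.** There are constants $c_0,\varepsilon_0>0$ such that, w.h.p., $\|\Pi v\|^2\ge c_0\|v\|^2$ for every $v$ with at most $\varepsilon_0N$ nonzero entries outside $T$. Also, in probability,
$$\frac1N\operatorname{tr}(S_T^HS_T)^{-1}\to e_{\rm or},\qquad \frac mN\operatorname{tr}(V_T^HV_T)^{-1}\to e_{\rm an}.$$

*Proof.* Fix $\rho'\in(\rho,\delta)$. The least singular value of a fixed set of $\lfloor\rho'N\rfloor$ columns of $G$ tends to $\sqrt\delta-\sqrt{\rho'}$. By Gaussian concentration, it is below half this limit with probability at most $e^{-cN}$. There are $e^{O(\varepsilon_0\log(1/\varepsilon_0))N}$ ways to add at most $\varepsilon_0N$ indices to $T$. For small $\varepsilon_0$, a union bound and $\|Gv\|\le3\|\Pi v\|$ give the first claim.

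For a law $\nu$ on $[0,\infty)$, put $\psi_\nu(x)=\int\frac{x\lambda}{1-x\lambda}\,d\nu$ for $x<0$, and let $\chi_\nu$ be its inverse. The limiting spectral law of $S^HS$ is $\nu=\delta\mu+(1-\delta)\boldsymbol\delta_0$. By asymptotic freeness [22], the matrix $S_T^HS_T$, padded with zeros to size $N$, has a limiting law $\nu'$. This law is the free multiplicative convolution of $\nu$ and the Bernoulli$(\rho)$ law. Multiplicativity of the S-transform gives
$$\chi_{\nu'}(z)=\chi_\nu(z)\,\frac{1+z}{\rho+z},\qquad -\rho<z<0.$$
By the first claim, the spectrum of $S_T^HS_T$ lies in $[ac_0,b]$ w.h.p. The first normalized trace therefore tends to
$$\int_{\lambda>0}\frac{d\nu'}{\lambda}=\lim_{x\to-\infty}|x|\big(\rho+\psi_{\nu'}(x)\big)=(1-\rho)\,|\chi_\nu(-\rho)|=\frac{1-\rho}t .$$
The second limit follows by taking $R=I$, for which $t=(\delta-\rho)/\rho$. ∎

### B. Proof of Theorem 1

For (a), reveal $T$ to the receiver. The minimum expected squared error per antenna is then $\operatorname{tr}(I+S_T^HS_T/\sigma^2)^{-1}$. The claim follows from Lemma 1 and the inequality
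$$\frac{\tau}{\tau+\lambda}\ge\frac\tau\lambda-\frac{\tau^2}{\lambda^2},\qquad \tau,\lambda>0.\tag{4}$$

For (b), condition on $\Pi$. By (3), a whitened receiver is a function $f$ of $VX+\Xi$. Set $\tau=m\sigma^2$ and $\Sigma_T=(I+V_T^HV_T/\tau)^{-1}$. Call $T$ *good* if
$$\|\Sigma_T\|\le\tau/c_0\quad\text{and}\quad \operatorname{tr}\Sigma_T\ge N\sigma^2(e_{\rm an}-C\sigma^2).$$
By Lemma 1 and (4), the conditional probability that $T$ is good tends to one in probability.

Fix $u>0$. Put $c_1=c_0^2/(2m^2)$ and $\zeta=\min\{1/4,c_1u^2/12\}$. Call $\Xi$ *typical* if
$$(1-\zeta)\tau L\,I\preceq\Xi^H\Xi\preceq(1+\zeta)\tau L\,I .$$
The matrix $\Xi^H\Xi=Z^HR^{-1}Z$ does not depend on $U$. Since $M=o(N)$, Bernstein's inequality and a net of the unit sphere of $\mathbb C^M$ show that $\Xi$ is typical w.h.p.

Let $\mathcal E_f$ be the set of triples $(T,X,\Xi)$ with $T$ good, $\Xi$ typical, and
$$\|f(VX+\Xi)-X\|_F^2\le M\operatorname{tr}\Sigma_T-u\sigma^2NM.$$
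Let $\mathbb P_U$ be the law of the triple given $U$. We claim that, for large $N$ and uniformly in $f$ and $\Pi$,
$$\Pr\nolimits_U\{\mathbb P_U(\mathcal E_f)\ge1/N\}\le e^{-c_2u^2N^2}.\tag{5}$$

*Step 1: white noise.* Let $\mathbb P_0$ be the law under which $\Xi$ has independent $\mathcal{CN}(0,\tau)$ entries. Given $T$ and the observation, the active parts of the columns of $X$ are then independent Gaussians with covariance $\Sigma_T$. For such a column $x$, any fixed $\hat x$, and $h>0$,
$$\mathbb E\,e^{-h\|x-\hat x\|^2}\le\det(I+h\Sigma_T)^{-1}\le\exp\big(-h\operatorname{tr}\Sigma_T+\tfrac12h^2\operatorname{tr}\Sigma_T^2\big).$$
For good $T$ we have $\operatorname{tr}\Sigma_T^2\le N\tau^2/c_0^2$. Chernoff's bound gives
$$\mathbb P_0(\mathcal E_f)\le e^{-c_1u^2NM}.$$

*Step 2: noise averaged over $U$.* Let $p$ be the density of $\Xi$ averaged over $U$. It is invariant under left multiplication by unitary matrices. It also satisfies $p(\Xi Q)\ge p(\Xi)$ whenever $\|Q\|\le1$, because each conditional density does.

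Let $\Xi$ be typical, and let $\|\Xi'\|^2\le(1-\zeta)\tau L$. Then $Q=(\Xi^H\Xi)^{-1/2}(\Xi'^H\Xi')^{1/2}$ is a contraction, and $\Xi Q$ has the same Gram matrix as $\Xi'$. Hence $p(\Xi')\ge p(\Xi)$. It follows that $p(\Xi)\le1/\operatorname{vol}(\mathcal B)$, where $\mathcal B$ is the set of these $\Xi'$.

A white Gaussian matrix with entry variance $\tau'=(1-2\zeta)\tau$ w.h.p. lies in $\mathcal B$ and has squared Frobenius norm at least $(1-\zeta)\tau'LM$. Bounding its density on this event gives
$$\operatorname{vol}(\mathcal B)\ge\tfrac12(\pi\tau')^{LM}e^{(1-\zeta)LM}.$$
At a typical $\Xi$, the noise density under $\mathbb P_0$ is at least $(\pi\tau)^{-LM}e^{-(1+\zeta)LM}$. The ratio of $p$ to that density is thus at most $2e^{6\zeta LM}$. By Step 1 and the choice of $\zeta$,
$$\mathbb E_U\mathbb P_U(\mathcal E_f)\le2e^{-c_1u^2NM/2}.\tag{6}$$

*Step 3: comparing two values of $U$.* Let $R_1=URU^H$ and $R_2=U'RU'^H$, and let $\varphi_i$ be the density of $\mathcal{CN}(0,\sigma^2R_i^{-1})$. The eigenvalues $d_j$ of $I-R_1^{-1/2}R_2R_1^{-1/2}$ lie in $[1-b/a,\,1-a/b]$. They satisfy
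$$\prod_j(1-d_j)=1,\qquad \sum_jd_j^2\le C\|U-U'\|_F^2.$$
For $q=a/(2b)$, a Gaussian integral gives
$$\log\int\varphi_1^{1+q}\varphi_2^{-q}=-\sum_j\big[\log(1+qd_j)+q\log(1-d_j)\big]\le C\sum_jd_j^2 .$$
The inequality holds because each summand is smooth on the stated interval and vanishes to second order at zero. Hölder's inequality, applied to the $M$ independent columns, now yields
$$\mathbb P_U(\mathcal E_f)^{1+q}\le\mathbb P_{U'}(\mathcal E_f)^q\exp\big(CM\|U-U'\|_F^2\big).\tag{7}$$

*Step 4: concentration.* By (6), the set
$$\mathcal A=\{U':\mathbb P_{U'}(\mathcal E_f)\le4e^{-c_1u^2NM/2}\}$$
has Haar measure at least $1/2$. By (7), for large $N$, every $U$ with $\mathbb P_U(\mathcal E_f)\ge1/N$ is at Frobenius distance at least $cu\sqrt N$ from $\mathcal A$.

Every function $F$ on $\mathrm U(L)$ that is $1$-Lipschitz in this distance satisfies $\Pr\{F\ge\mathbb EF+x\}\le e^{-Lx^2/12}$ [23, Cor. 17]. Applied to $-\operatorname{dist}(\cdot,\mathcal A)$, this shows that the mean distance is at most $3/\sqrt L$. Applied to $\operatorname{dist}(\cdot,\mathcal A)$, it then gives (5).

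To finish, take $u=\sqrt{\beta/c_2}+\sigma^2$. By (5) and a union bound, w.h.p. $\mathbb P_U(\mathcal E_{f_j})<1/N$ for every $j$. Each $f_j$ then has squared error at least $NM\sigma^2(e_{\rm an}-C\sigma^2-u)$ with $\mathbb P_U$-probability $1-o(1)$, uniformly in $j$. This proves (b). ∎

### C. Proof of Theorem 2

The network applies the same map to each column of $Y$, so its MSE does not depend on $M$. Take $M=1$ and $u=\sigma^2$, and condition on $\Pi$. We bound the VC dimension of the sets $\mathcal E_f$, as $f$ ranges over all parameter choices, by the layerwise count of [24].

Treat $1/(1-2\theta_k\eta_k)$ as a fourth free parameter of layer $k$, and fix $r$ triples $(T,X,\Xi)$. Suppose that, on a cell of $\mathbb R^{4K}$, all entries of the $k$-th iterates at these triples are polynomials of degree at most $2k$ in the parameters. The branches taken in the next layer are determined by the signs of $v\pm\theta_k$ and $2\eta_kv\pm1$, where $v$ runs over the preactivations. These are $8Nr$ polynomials of degree at most $2k+2$. Once their signs are fixed, the next iterates are polynomials of degree at most $2k+2$.

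By Warren's bound [25], $\ell$ polynomials of degree at most $d$ in $4K$ variables have at most $(C\ell d)^{4K}$ sign patterns, zeros included. Apply this once per layer and once more to the squared errors. The sets $\mathcal E_f$ then cut out at most $(CKNr)^{4K(K+1)}$ subsets of the $r$ triples. Their VC dimension is therefore $d_*=O(K^2\log N)=o(N)$.

Let $\mathbb P_*$ be the law with white noise of variance $\sigma^2/a$. Comparing densities gives $\mathbb P_U\le(b/a)^L\,\mathbb P_*$ for every $U$. A class of VC dimension $d_*$ has an $\alpha$-net, for the probability of the symmetric difference, with at most $e(d_*+1)(2e/\alpha)^{d_*}$ members [26].

Choose such a net under $\mathbb P_*$ with $\alpha=(a/b)^L/N$. It has $e^{o(N^2)}$ members, does not depend on $U$, and is a $1/N$-net under every $\mathbb P_U$. By (5), w.h.p. $\sup_f\mathbb P_U(\mathcal E_f)\le2/N$. The proof ends as in Appendix B. ∎

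### D. Proof of Theorem 3

Again take $M=1$. Let $n=2N$, let $x^*=\tilde X$, and let $\mathcal T\subset[n]$ be its support. We treat both parts through
$$x^{k+1}=P_{\theta_k,\eta_k}\big(x^k+A^T(y-Ax^k)\big),\qquad y=Ax^*+\xi.\tag{8}$$
For (b), take $(A,\xi)=(\tilde S,\tilde Z)/\sqrt b$. For (a), take $(A,\xi)=(\tilde V,\tilde\Xi)$. By (3), this is ALPOM-GS with $\delta D$ replaced by $I$, a change that we undo at the end.

In both cases $\|A\|\le1$ and $A^TA\succeq(a/b)\tilde\Pi$. Given $S$, the vector $\xi$ is Gaussian with covariance at most $C\sigma^2I$. In particular, $\|\xi\|\le C\sigma\sqrt N$ w.h.p.

**Lemma 2.** If $\delta>\delta_{\rm DT}(\rho)$, then w.h.p. every $v\in\mathbb R^n$ satisfies
$$c_3\sqrt N\,\|v\|\le\|x^*+v\|_1-\|x^*\|_1+C_1\sqrt N\,\|Av\|.\tag{9}$$

Such inequalities are standard for real Gaussian matrices. Gaussian comparison theorems have also been extended to matrices with repeated entries [27], [28]. We include a direct proof of the case we need.

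*Proof.* Condition on $x^*$ and set
$$\mathcal K=n^{-1/2}\{z:z_{\mathcal T}=\operatorname{sign}x^*_{\mathcal T},\ \|z_{\mathcal T^c}\|_\infty\le1-\alpha\}.$$
Fix $\omega\in(0,1)$ and put $h=\frac12\operatorname{dist}^2(\cdot,\mathcal K)$. For $\Phi\in\mathbb R^{n\times2L}$, define
$$F(\Phi)=\min_w\big\{h(\Phi w)+\tfrac\omega2\|w\|^2\big\}.$$
We compare a matrix $\Phi_0$ having independent $\mathcal N(0,1/n)$ entries with an independent $\Phi_1=\tilde G^T$.

For a standard Gaussian vector $g$ and any $r>0$,
$$\mathbb E\operatorname{dist}^2(g,\operatorname{cone}\mathcal K)\le|\mathcal T|(1+r^2)+(n-|\mathcal T|)\,\mathbb E\big(|g_1|-(1-\alpha)r\big)_+^2 .$$
For a suitable $r$ and a small constant $\alpha>0$, this is at most $2L-cn$ w.h.p. By [16, Thm. I], a uniformly random subspace meets a closed convex cone nontrivially w.h.p. if its dimension exceeds this expected squared distance by $cn$. Thus the range of $\Phi_0$ meets $\mathcal K$ w.h.p. Its least singular value tends to $1-\sqrt\delta$, and $0\le F\le1/2$. Consequently $\mathbb EF(\Phi_0)\le C\omega+o(1)$.

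For the comparison, mollify $h$, which changes $F$ by an arbitrarily small amount. We may then assume that $h$ is smooth and nonnegative, with $h(0)\le1$ and $0\preceq\nabla^2h\preceq I$. At the minimizer $w$, put
$$z=\nabla h(\Phi w),\qquad \Omega=\nabla^2h(\Phi w),\qquad \Lambda=\Phi^T\Omega\Phi+\omega I,\qquad Q=\Lambda^{-1}\Phi^T\Omega .$$
Then $\|w\|^2\le2/\omega$, $\|z\|^2\le2$, and $QQ^T\preceq\Lambda^{-1}\preceq I/\omega$. We have $\nabla F=zw^T$. The second derivative in a direction $\Delta$ is
$$F''[\Delta]=(\Delta w)^T(\Omega-\Omega\Phi Q)\Delta w-(\Delta^Tz)^T\Lambda^{-1}\Delta^Tz-2z^T\Delta Q\Delta w .$$

Let $\Delta_i$ be an independent copy of $\Phi_i$. For fixed $w$ and $z$, neither the law of $\Delta_iw$ nor that of $\Delta_i^Tz$ depends on $i$. The first two terms therefore have the same mean for $i=0$ and $i=1$.

For the last term, $\mathbb E\Delta_0Q\Delta_0=Q^T/n$. Also, $\Delta_1$ has the law of $(\Delta_0+J\Delta_0J'^T)/\sqrt2$, where the orthogonal matrices $J,J'$ represent multiplication by $\mathrm i$. Hence $\|\mathbb E\Delta_1Q\Delta_1\|\le2\|Q\|/n$. The last term thus has mean $O(1/(\omega N))$ in both cases.

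Along $\Phi_x=\sqrt x\,\Phi_1+\sqrt{1-x}\,\Phi_0$, Gaussian integration by parts gives
$$\frac d{dx}\mathbb EF(\Phi_x)=\frac12\,\mathbb E\big(F''[\Delta_1]-F''[\Delta_0]\big)=O\Big(\frac1{\omega N}\Big).$$
The Gaussian Poincaré inequality gives $\operatorname{Var}F(\Phi_1)=O(1/(\omega N))$. Therefore $F(\Phi_1)\le C\omega$ w.h.p., with $C$ independent of $\omega$.

It follows that there are $w$ and $z_0\in\mathcal K$ with $\|w\|\le C$ and $\|\tilde G^Tw-z_0\|\le C\sqrt\omega$. Since $\|\tilde Gv\|\le C\|Av\|$, we obtain
$$\begin{aligned}\|x^*+v\|_1-\|x^*\|_1&\ge\sqrt n\,\langle z_0,v\rangle+\alpha\|v_{\mathcal T^c}\|_1\\&\ge\alpha\|v_{\mathcal T^c}\|_1-C\sqrt N\|Av\|-C\sqrt{\omega N}\|v\|.\end{aligned}$$
Let $v'$ retain the entries of $v$ on $\mathcal T$ and the $\lfloor\varepsilon_0N\rfloor$ largest in magnitude outside it. Then $\|v-v'\|\le C\|v_{\mathcal T^c}\|_1/\sqrt N$. Applying Lemma 1 to $v'$ gives
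$$\|v\|\le C\|Av\|+C\|v_{\mathcal T^c}\|_1/\sqrt N .$$
Combining the last two displays and taking $\omega$ small proves (9). ∎

*First stage.* We use restarts with decreasing thresholds, in the spirit of [29]. Suppose that $\|x^k-x^*\|\le r\sqrt N$, and run $K_0$ layers with $\eta=0$ and a common threshold $\theta$. These are proximal gradient steps for $\mathcal L(x)=\frac12\|y-Ax\|^2+\theta\|x\|_1$. By [30, Lemma 2.3], they do not increase $\mathcal L$, and they satisfy
$$2\big(\mathcal L(x^{j+1})-\mathcal L(x^*)\big)\le\|x^j-x^*\|^2-\|x^{j+1}-x^*\|^2 .$$
Summing, and writing $v=x^{k+K_0}-x^*$, we get
$$\tfrac12\|Av-\xi\|^2+\theta\big(\|x^*+v\|_1-\|x^*\|_1\big)\le\tfrac12\|\xi\|^2+\frac{r^2N}{2K_0}.$$
Insert (9), use $\|Av\|\le\|Av-\xi\|+\|\xi\|$, and maximize over $\|Av-\xi\|$. This gives
$$c_3\theta\sqrt N\,\|v\|\le\tfrac12\big(C_1\theta\sqrt N+\|\xi\|\big)^2+\frac{r^2N}{2K_0}.$$
Choose $\theta=c_3r/(8C_1^2)$ and $K_0=\lceil16C_1^2/c_3^2\rceil$. As long as $r\ge C\sigma$, we have $\|\xi\|\le C_1\theta\sqrt N$, and hence $\|v\|\le r\sqrt N/2$. W.h.p. we may start with $r=1$. After $O(\log(1/\sigma))$ layers, the error is at most $C\sigma\sqrt N$.

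Sufficiently small positive $\eta_k$ would serve equally well, since $|P_{\theta,\eta}(v)-P_{\theta,0}(v)|\le2\theta\eta|v|$.

*Second stage.* Put $\kappa=ac_0/(4b)$. Use $P=P_{\theta,\eta}$ with $\theta=\sigma^{4/5}$ and $2\theta\eta=\kappa$. This map is $(1-\kappa)^{-1}$-Lipschitz. It satisfies $|P(v)|\le|v|$ and $|P(v)-v|\le\theta$, and it is the identity for $|v|\ge\theta/\kappa$.

Let $\bar x$ minimize $\|y-Ax\|$ among vectors supported on $\mathcal T$, and put $q=\bar x+A^T(y-A\bar x)$. Condition on $(S,T)$ satisfying the first claim of Lemma 1.

- For $i\in\mathcal T$, the entry $q_i=\bar x_i$ equals $x_i^*$ plus independent noise. Its density is at most $1$, so $\mathbb E(P(q_i)-\bar x_i)^2\le2\theta^3/\kappa$.
- For $i\notin\mathcal T$, the entry $q_i$ is a centered Gaussian of variance at most $C\sigma^2$. Hence $\mathbb EP(q_i)^2\le\mathbb Eq_i^4/\theta^2\le C\sigma^4/\theta^2$.

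Both bounds are $O(\sigma^{12/5})$. Moreover, $\|P(q)-\bar x\|$ is a $C$-Lipschitz function of $(x^*_{\mathcal T},\xi)$. By Gaussian concentration, it is at most $C\sigma^{6/5}\sqrt N$ w.h.p.

Restart the layer index and put $d^k=x^k-\bar x$. Since $\|\bar x-x^*\|\le C\|\xi\|$, the first stage gives $\|d^0\|\le C_2\sigma\sqrt N$. This is the only fact about that stage that we use, so either choice of weights is allowed there. From $x^{k+1}=P(q+(I-A^TA)d^k)$ we obtain
$$\|d^{k+1}\|\le\frac{\|(I-A^TA)d^k\|}{1-\kappa}+C\sigma^{6/5}\sqrt N.\tag{10}$$

For small $\sigma$, we show by induction that $\|d^k\|\le3C_2\sigma\sqrt N$. For $k=1$ this follows from (10). If it holds up to some $k\ge1$, then the number of nonzero entries of $x^k$ outside $\mathcal T$ is at most
$$(\|\xi\|+\|d^{k-1}\|)^2/\theta^2\le C\sigma^{2/5}N\le\varepsilon_0N .$$
Lemma 1 then gives $\|Ad^k\|^2\ge4\kappa\|d^k\|^2$. Since $0\preceq I-A^TA\preceq I$, it follows that $\|(I-A^TA)d^k\|\le(1-2\kappa)\|d^k\|$. By (10),
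$$\|d^{k+1}\|\le(1-\kappa)\|d^k\|+C\sigma^{6/5}\sqrt N .$$
This closes the induction. It also shows that $\|d^k\|\le C\sigma^{6/5}\sqrt N$ after $O(\log(1/\sigma))$ layers.

*The error of $\bar x$.* In complex notation, $\bar x-x^*$ equals $S_T^\dagger Z$ in case (b). By Lemma 1 and concentration of quadratic forms, $\|\bar x-x^*\|^2/N\to\sigma^2e_{\rm or}$ in probability.

In case (a), it equals $V_T^\dagger\Xi$. The vector $\Xi$ is unitarily invariant and independent of $(V,T)$, and $\|\Xi\|^2/L\to m\sigma^2$. The corresponding limit is therefore $\sigma^2e_{\rm an}$. Writing $e$ for the relevant constant, the output of (8) satisfies w.h.p.
$$\|x^K-x^*\|^2/N\le\sigma^2(e+C\sigma^{1/5}).\tag{11}$$

Finally, each $\Pi_{ii}$ has the Beta$(L,N-L)$ law, so $\|\delta D-I\|\to0$ in probability. The depth and the Lipschitz constants do not depend on $N$. Restoring $\delta D$ therefore changes the output by $o(\sqrt N)$ in probability.

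On the event $\|\delta D\|\le2$, the norm of the output is at most $\|y\|$ times a factor independent of $N$. Thus $\|x^K-x^*\|^2/N$ has a bounded second moment given $S$. By the Cauchy–Schwarz inequality, the event on which (11) fails contributes $o(1)$ in probability to the MSE. ∎

### E. Proof of Corollary 1

A layer with $B^k=0$ and $\theta_k=0$ is the identity, so Theorem 3 extends to every $K\ge K(\sigma)$. The ratio then follows from Theorems 1(a), 2 and 3.

The function $x\mapsto1/(1+tx)$ is strictly convex. Jensen's inequality gives
$$\frac\rho\delta=\int\frac{d\mu}{1+t/\lambda}\ge\frac1{1+tm},$$
which is $\Gamma\ge1$. Equality holds exactly when $\mu$ is a point mass.

For $\mathcal{CN}(0,1/L)$ entries, the inverse moment of the Marchenko–Pastur law [21] gives $m=\delta/(1-\delta)$. Applied to $S_T^HS_T$, together with Lemma 1, it gives $e_{\rm or}=\rho\delta/(\delta-\rho)$. Substituting in (2) yields $\Gamma=(1-\rho)/(1-\delta)$. ∎
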